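# A CUBE-ROOT LAW: TIGHT RELATIVE LOSS AND HARDNESS FOR DATE-DEPENDENT RECOVERING REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recovering-reward bandit, at most $K$ arms are pulled per round, and an arm's reward grows with the time since its last pull. A recent planner comes within the reward of one pull per round of a linear-programming (LP) bound. This is a $1-O(1/K)$ approximation when all pulls have comparable value. We ask what ratio is possible without that assumption, and we determine its order when the known reward curves may also depend on the date. Suppose that arm $i$ pays nothing before some wait $p_i$ and has fully recovered by wait $Dp_i$. The worst-case relative loss to the time-indexed LP is then $\Theta(\min\{(D/K^2)^{1/3},K^{-1/2}\})$. A polynomial-time planner attains this rate. The lower bound needs only fixed curves and periodic availability dates. For $D=K^\alpha$, the same rate is the limit of efficient approximation of the true optimum, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Even without date dependence, a $1-O(1/K)$ ratio to the LP is impossible: every policy can be forced to lose a $\widetilde\Omega(K^{-9/10})$ fraction.

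## 1 INTRODUCTION

Memory updates, promotions, and notifications all gain value when they are spaced out, and all compete for a limited number of slots. Their values can be very unequal. A few updates may matter far more than the routine ones that fill most of the capacity. Their values can also follow a timetable, since a notification may be eligible only on certain days (Yancey & Settles, 2020).

Two kinds of planning guarantees are known for curves that do not depend on the date. Purely periodic policies (Simchi-Levi et al., 2025) and Randomize-Then-Interleave (RTI; Papadigenopoulos et al., 2022) lose an $O(K^{-1/2})$ fraction of the renewal upper bound $\mathrm{UB}$. Multiscale Buffered Interleaving (MBI; Anonymous, 2027) loses at most $L$ per round, where $L$ bounds the reward of one pull. That work also shows that a loss of $5L/36$ can be unavoidable.

When $\mathrm{UB}$ has order $KL$, the loss of MBI is an $O(1/K)$ fraction. A single valuable arm, however, can make $L$ larger than $\mathrm{UB}$, and the additive guarantee then says nothing.

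*Can the constant gap be strengthened to a $1-O(1/K)$ ratio, and what is the best ratio when rewards follow a timetable?*

### 1.1 Our Contributions

Let $D$ bound the ratio between the wait at which an arm saturates and the wait at which it starts to pay. Put

$$\gamma(K,D)=\min\{(D/K^2)^{1/3},\,K^{-1/2}\}.$$

1. **A planner for date-dependent curves.** Balanced Schedule Halving (BSH) loses an $O(\gamma(K,D))$ fraction of the time-indexed LP in expectation (Theorem 1). The bound does not depend on the number of arms, their time scales, or their reward scales.
2. **A matching lower bound.** For every $K\ge6$ and every $D$, some instance forces all policies to lose an $\Omega(\gamma(K,D))$ fraction (Theorem 2). Its only date dependence is a periodic availability pattern.
3. **Matching hardness.** On such instances, with $D\le K^\alpha$ and $\alpha\le1/2$, no efficient planner improves this order against the true optimum, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3). A stronger relaxation therefore cannot help.
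4. **A polynomial barrier in the original model.** With no date dependence, the relative gap to the renewal bound can be $\widetilde\Omega(K^{-9/10})$ (Theorem 4). BSH gives $O(K^{-2/3})$ here (Corollary 1). We do not determine the exponent in this special case.

### 1.2 Literature Review

**Recovering-reward planning.** Kleinberg & Immorlica (2018) treat concave curves with one pull per round, and Basu et al. (2019) treat threshold curves. The closest results for large $K$ are the three guarantees above. Bishop et al. (2020) allow time-varying rewards and blocking times with one pull per round, and Sumida (2024) studies nonstationary arrivals. Kleinberg & Mishra (2026) prove that exact planning is NP-hard, and Fetik (2026) bounds the density lost by single-channel pinwheel schedules with long periods. Collisions between coprime periods already limit purely periodic policies (Simchi-Levi et al., 2025). Theorem 4 turns them into an obstruction for all policies.

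**Discrepancy and rounding.** BSH combines the repeated halving of Lovász et al. (1986) with the Gram–Schmidt walk of Bansal et al. (2019). Our hardness proof follows Charikar et al. (2011) in amplifying a set-splitting gap to a square-root discrepancy. We use random signs, as in Kashin (1977), to spread that discrepancy over many dates. The additional difficulty is that a policy can change an arm's phase at any time, so the discrepancy must survive a changing coloring. Lemma D.2 adapts the fourth-moment method (Berger, 1997) to summands without a uniform bound.

## 2 Model

There are $n$ arms and dates $1,\dots,T$. A feasible calendar $C$ pulls at most $K$ arms on each date. Pulling arm $i$ on date $t$, at age $d$ since its last pull, has expected reward $R_{i,t}(d)\in[0,L]$. Each $R_{i,t}$ is known and nondecreasing, and initial ages are given. We write $J(C)$ for the total reward and $\mathrm{OPT}_T=\max_CJ(C)$. Ages evolve deterministically, so no adaptive policy earns more in expectation.

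An instance has **spread at most $D$**, for a positive integer $D$, if each arm comes with an integer $p_i\ge1$ such that, for all $t$,

$$R_{i,t}(d)=0\quad(d<p_i),\qquad R_{i,t}(d)=R_{i,t}(Dp_i)\quad(d\ge Dp_i).$$

Curves that saturate by age $D$ have spread at most $D$. Threshold curves have spread one, however long their thresholds.

An **availability instance** has $R_{i,t}(d)=\mathbf 1\{t\in\mathcal A_i\}R_i(d)$ for known sets of dates $\mathcal A_i$. A **stationary instance** has $R_{i,t}=R_i$, which is the model of Anonymous (2027).

Let $J_i(S)$ be the reward of arm $i$ when it is pulled exactly on the dates in $S$. Our benchmark enforces each date's capacity in expectation:

$$\mathrm{UB}_T=\max_{y\ge0}\Big\{\sum_{i,S}J_i(S)y_{i,S}:\ \sum_Sy_{i,S}=1\ \ \forall i,\quad \sum_i\sum_{S\ni t}y_{i,S}\le K\ \ \forall t\Big\}.\tag{1}$$

Clearly $\mathrm{OPT}_T\le\mathrm{UB}_T$. A schedule $S$ is a path through its pull dates, so (1) is a flow LP with $O(nT^2)$ variables. Running times are measured in the size of the corresponding reward table.

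## 3 Planning with Date-Dependent Rewards

Sampling one schedule per arm from (1) can give load fluctuations of order $\sqrt K$. We reduce them by letting each arm change schedules occasionally and coordinating these choices.

### 3.1 PLANNING WITH BSH

For $D>\sqrt K$, BSH samples independently and discards excess requests at random. Otherwise, let $N=\lceil(DK)^{2/3}\rceil$, and let $M$ be the least power of two with $M\ge K/N$.

**Step 1. Cutting and sampling.** Cut the timeline of arm $i$ into pieces of $Np_i$ dates, using a random offset. For each piece, draw $M$ candidate schedules from the LP solution.

**Step 2. Balanced halving.** Pair the candidates within each piece and keep one from every pair. Make all these choices jointly, so that the average load on each date changes little. Repeat until every piece has one candidate.

**Step 3. Trimming.** On each overloaded date, keep the $K$ most valuable requests.

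The cuts cost a $D/N$ fraction of the reward, and trimming costs an $O(\sqrt N/K)$ fraction. Our choice of $N$ balances the two.

### 3.2 Planning guarantees

Table 1: Worst-case relative loss. The lower bounds hold against the LP for all feasible policies.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Stationary, previous work | $O(K^{-1/2})$ (RTI) | $\Omega(K^{-1})$ (Anonymous, 2027) |
| Stationary, this work | $O(K^{-2/3})$ | $\widetilde\Omega(K^{-9/10})$ |
| Date-dependent, $D\le\sqrt K$ | $O((D/K^2)^{1/3})$ | $\Omega((D/K^2)^{1/3})$ |
| Date-dependent, $D>\sqrt K$ | $O(K^{-1/2})$ | $\Omega(K^{-1/2})$ |

Below, $c$ and $c'$ are positive absolute constants, which we have not optimized.

**Theorem 1.** *On every instance of spread at most $D$, BSH runs in randomized polynomial time and returns a feasible calendar $C$ with*

$$\mathbb EJ(C)\ge\{1-c'\gamma(K,D)\}\,\mathrm{UB}_T.$$

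The next theorem shows that the dependence on both parameters is optimal.

**Theorem 2.** *For all $K\ge6$ and $D\ge1$, there is an availability instance with periodic availability and spread at most $D$ such that, for infinitely many $T$,*

$$\mathrm{OPT}_T\le\{1-c\gamma(K,D)\}\,\mathrm{UB}_T.$$

*Proof sketch.* Take $D\le\sqrt K$ and divide time into seasons of order $D$ dates. Each of $k$ main arms earns a bonus of order $\sqrt k$ after resting for a season. It therefore prefers either the odd or the even seasons, and changing parity costs order $\sqrt k$. Filler arms of reward one occupy the remaining capacity.

The LP gives each parity weight one half and meets capacity exactly. We choose random availability dates so that every assignment of parities overloads the system by order $\sqrt k$ per date. This remains true if a small fraction of the arms change parity every $\Theta(k)$ dates (Lemma B.1). Every policy thus loses order $\sqrt k$ per date. The LP plan earns $O(K+k^{3/2}/D)$ per date, and $k\approx(DK)^{2/3}$ gives the result.

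The construction can also hide a satisfiability problem in the choice of parities.

**Theorem 3.** *Fix a rational $\alpha\in[0,1/2]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time planner guarantees*

$$\mathbb EJ(C)\ge\{1-cK^{-(2-\alpha)/3}\}\,\mathrm{OPT}_T$$

*on all availability instances of spread at most $\lfloor K^\alpha\rfloor$, where $K$ is part of the input.*

The case $\alpha=0$ covers threshold curves. The case $\alpha=1/2$ shows that independent sampling is optimal in order for large spread.

## 4 Stationary Rewards

Theorems 2 and 3 rely on availability dates. We now return to bounded, nondecreasing, stationary curves. Here $\mathrm{OPT}(R)$ is the optimal long-run average reward, and the renewal bound is

$$\mathrm{UB}(R)=\sup_{x\ge0}\Big\{\sum_{i,p}\frac{R_i(p)}px_{ip}:\ \sum_px_{ip}\le1\ \ \forall i,\quad\sum_{i,p}\frac{x_{ip}}p\le K\Big\}.\tag{2}$$

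This LP gives all but one arm at most one period, so no assumption on the spread is needed.

**Corollary 1.** *Every stationary instance satisfies $\mathrm{OPT}(R)\ge(1-c'K^{-2/3})\,\mathrm{UB}(R)$.*

**Theorem 4.** *For every sufficiently large $K$, there is a stationary instance with threshold curves for which*

$$\mathrm{OPT}(R)\le\{1-cK^{-9/10}(\log K)^{-2/5}\}\,\mathrm{UB}(R).$$

Thus the largest reward $L$ in the MBI guarantee cannot be replaced by the average reward per slot, $\mathrm{UB}(R)/K$, even after multiplying by any power of $\log K$.

*Proof sketch.* For each odd prime $p\le P$, we use enough valuable arms of threshold $p$ to fill about half a slot. A policy that rarely delays them is nearly periodic over $P^4$ dates. On that scale the loads of different primes are four-wise independent, so their sum must fluctuate. These fluctuations displace the cheap arms that fill the other slots.

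## 5 Conclusion

A constant additive gap does not extend to a $1-O(1/K)$ ratio, even for stationary threshold curves. For known date-dependent curves of spread at most $D$, the worst-case relative LP gap is $\Theta(\gamma(K,D))$. Under the assumptions of Theorem 3, the best efficient approximation has the same order. The stationary upper and lower bounds proved here do not match.

## A Proof of Theorem 1

Fix an optimal solution $y$ of (1). By monotonicity, deleting a pull never lowers the reward of another pull. We may therefore assume that every schedule of arm $i$ in the support of $y$ has gaps of at least $p_i$.

Suppose first that $D>\sqrt K$. Sample one schedule per arm independently, and keep $K$ uniformly random requests on each overloaded date. Given one arm's schedule, the other arms' load on any date has mean and variance at most $K$. Each request is thus deleted with probability at most $(1+\sqrt K)/K$, which proves this case.

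From now on $D\le\sqrt K$, so that $D\le N\le K$ and $K\le MN\le2K$.

### A.1 CUTTING AND SAMPLING

Choose $\phi_i$ uniformly modulo $Np_i$, and start a new piece of arm $i$ on each date congruent to $\phi_i$. Every piece independently draws $M$ schedules from $y_i$. Their restrictions to the piece are its candidates, each with at most $N$ requests.

A request on date $t$ has *value* zero if $(t-\phi_i)\bmod Np_i<Dp_i$. Otherwise its value is its reward in the full schedule from which it was drawn.

**Lemma A.1.** *Choose any one candidate per piece and delete any requests. Every remaining request earns at least its value.*

*Proof.* Consider a request of positive value. If its actual age is at least $Dp_i$, its curve has saturated. Otherwise the preceding pull lies in the same piece or precedes date one. In both cases that pull also belongs to the history of the drawn schedule. The actual age is then at least the age in the drawn schedule. □

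Let $Z_t$ and $V_t$ be the number and total value of all candidate requests on date $t$, each divided by $M$. The random offsets give

$$\sum_t\mathbb EV_t=(1-D/N)\,\mathrm{UB}_T.\tag{A.1}$$

Condition on the offsets and on one candidate. The other candidates contribute to $Z_t$ independently, with total mean at most $K$ and total variance at most $K/M\le N$. The conditional expectation of $(Z_t-K)_+$ is therefore at most $1+\sqrt N$. Weighting by that candidate's value and summing over candidates yields

$$\mathbb E[V_t(Z_t-K)_+]\le2\sqrt N\,\mathbb EV_t.\tag{A.2}$$

### A.2 HALVING AND TRIMMING

We use the following theorem of Bansal et al. (2019). Given vectors $u_j$ of Euclidean norm at most one, a randomized polynomial-time algorithm finds signs $\epsilon_j$ such that

$$\mathbb E\exp\Big\langle\theta,\sum_j\epsilon_ju_j\Big\rangle\le\exp(20\|\theta\|^2)\quad\text{for all }\theta.$$

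In particular, each coordinate of the sum has second moment at most $40$. Multiplying all signs by one independent fair sign makes each sign unbiased.

Condition on the outcome of Step 1. Call a request on date $t$ *heavy* if its value exceeds $2V_t/K$. The number of heavy candidate requests on that date, divided by $M$, is some $Z_t^H\le K/2$.

Represent each candidate by a vector in $\{0,1\}^{2T}$ that records its request dates and its heavy request dates. The difference of two such vectors has squared norm at most $4N$. At each halving, apply the theorem to the scaled differences of all pairs, and let the signs select the survivors.

Track the sum, over pieces, of the average surviving vector. When each piece has $2^j$ candidates, halving changes this sum by $2^{-j}$ times the signed sum of differences. Each coordinate changes with conditional mean zero and second moment at most $160N\cdot4^{-j}$. Summing over $j\ge1$, the final load $Y_t$ and heavy load $Y_t^H$ satisfy

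$$\mathbb E(Y_t-Z_t)^2\le54N,\qquad\mathbb E(Y_t^H-Z_t^H)^2\le54N.\tag{A.3}$$

Each candidate survives with probability $1/M$, so the expected value selected on date $t$ is $V_t$.

If $Y_t^H\le K$, trimming deletes no heavy request. Otherwise it deletes value at most $MV_t$. By (A.3) and Chebyshev's inequality, the expected deleted value is at most

$$\frac{2V_t}K\mathbb E(Y_t-K)_++MV_t\Pr(Y_t^H>K)\le\frac{2V_t}K\{(Z_t-K)_++8\sqrt N\}+\frac{432V_t}K.$$

Averaging over Step 1 and applying Lemma A.1, (A.1), and (A.2) gives

$$\mathbb EJ(C)\ge\Big(1-\frac DN-\frac{20\sqrt N+432}K\Big)\mathrm{UB}_T.$$

Both losses are $O((D/K^2)^{1/3})$. There are at most $nTM$ candidates, so the running time is polynomial. □

### A.3 PROOF OF COROLLARY 1

Restricting (2) to periods at most $T$ loses at most $nL/T$. The restricted LP has an optimum in which every arm but at most one uses a single period or idles (Anonymous, 2027, Lemma 1). Give the exceptional arm the period in its support with the largest $R_i(p)/p$. The resulting periods $p_i$ satisfy

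$$\sum_i1/p_i\le K+1,\qquad\sum_iR_i(p_i)/p_i\ge\mathrm{UB}(R)-nL/T.$$

Lower each curve to $R_i(p_i)\mathbf 1\{d\ge p_i\}$, or to zero for idle arms. This instance has spread one. Let each arm follow its period with a uniform phase with probability $K/(K+1)$, and idle otherwise. This is feasible in (1) and earns at least $\frac K{K+1}T\,\mathrm{UB}(R)-2nL$.

Apply Theorem 1 and repeat the resulting calendar. Repetition affects only each arm's first pull, costing at most $nL$ per $T$ dates. Letting $T\to\infty$ completes the proof. □

## B Proof of Theorem 2

We build an instance from a set system on $[k]$, with $k\ge3$. Its sets have size two or four and are partitioned into $\chi$ classes, each consisting of disjoint sets.

For $\sigma\in\{\pm1\}^k$, write $\sigma(e)=\sum_{i\in e}\sigma(i)$. We say that $\sigma$ *splits* $e$ if $\sigma(e)=0$. The system is *$\beta$-far*, for $0<\beta\le1$, if every $\sigma$ leaves at least $\beta k$ sets unsplit.

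### B.1 RANDOM TESTS AND CHANGING COLORINGS

A *test* $z\in\{-1,0,1\}^k$ is drawn as follows. Choose a class uniformly, give each of its sets an independent fair sign, and copy that sign to the set's members. All other coordinates are zero. Let $W$ be the least power of two with $W\ge100\chi k$, and draw independent tests $z_1,\dots,z_W$.

**Lemma B.1 (Robust discrepancy).** *There is $\delta=\delta(\beta,\chi)\in(0,1]$ such that the following holds with probability at least $2/3$ for a $\beta$-far system. Every sequence $\sigma^1,\dots,\sigma^W\in\{\pm1\}^k$ with at most $\delta k$ coordinate changes in total satisfies*

$$\sum_{\tau=1}^W|\langle z_\tau,\sigma^\tau\rangle|\ge\delta k^{3/2}.$$

*Proof.* We first treat constant sequences. Fix $\sigma$. Some class contains at least $\beta k/\chi$ unsplit sets, each with $\sigma(e)^2\ge4$. A Rademacher sum $X$ has $\mathbb EX^4\le3(\mathbb EX^2)^2$, so the Paley–Zygmund inequality gives $\Pr(X^2\ge\mathbb EX^2/4)\ge3/16$. Hence

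$$\Pr\big(|\langle z_\tau,\sigma\rangle|\ge\sqrt{\beta k/\chi}\big)\ge q:=\frac3{16\chi}.$$

By Chernoff's bound, fewer than $qW/2$ of these events occur with probability at most $e^{-qW/8}\le e^{-2k}$. Put $c_1=(q/2)\sqrt{\beta/\chi}$. Except with probability $e^{-k}$,

$$\sum_\tau|\langle z_\tau,\sigma\rangle|\ge c_1W\sqrt k\quad\text{for all }\sigma.\tag{B.1}$$

We next control the changes by chaining. At level $l=0,\dots,\log_2W$, divide $[W]$ into $2^l$ equal intervals. Let $\tau(l)$ be the first index of the interval containing $\tau$. Then

$$\sigma^\tau-\sigma^1=\sum_{l\ge1}\Delta_{l,\tau},\qquad\Delta_{l,\tau}=\sigma^{\tau(l)}-\sigma^{\tau(l-1)}.$$

The vector $\Delta_{l,\tau}$ is constant on each level-$l$ interval. Each coordinate change affects at most one such interval. Level $l$ is therefore described by an array in $\{0,\pm2\}^{2^lk}$ with at most $\delta k\le k$ nonzero entries. There are at most $(2e\cdot2^l)^k\le e^{3lk}$ such arrays.

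Fix an array and signs $g\in\{\pm1\}^W$, and condition on the chosen classes. Then $\sum_\tau g_\tau\langle z_\tau,\Delta_{l,\tau}\rangle$ is a Rademacher sum. The sets in a class are disjoint and have size at most four, so its squared coefficients total at most

$$4\sum_\tau\|\Delta_{l,\tau}\|^2\le16\delta kW2^{-l}.$$

By Hoeffding's inequality, it exceeds $8W\sqrt{\delta kl2^{-l}}$ with probability at most $e^{-2lW}$. The union bound over arrays and signs is at most $e^{3lk+W-2lW}\le e^{-lk}$. Since $\sum_{l\ge1}\sqrt{l2^{-l}}<5$, outside these events every admissible sequence has

$$\sum_\tau|\langle z_\tau,\sigma^\tau-\sigma^1\rangle|\le40W\sqrt{\delta k}.\tag{B.2}$$

Take $\delta=(c_1/80)^2$. Subtracting (B.2) from (B.1) leaves $c_1W\sqrt k/2\ge\delta k^{3/2}$. The total failure probability is at most $3e^{-k}<1/3$. □

### B.2 THE SEASONAL INSTANCE

Let $s$ be a power of two, and suppose that

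$$s^2\le k\le K,\qquad k^{3/2}\le Ks.\tag{B.3}$$

**Arms.** There are $K$ filler arms of constant reward one, and $k$ main arms. With bonus $G=4\lceil\sqrt k\rceil$, every main arm has the curve

$$R(d)=\begin{cases}1+G\,\mathbf 1\{d\ge9s\},&s>1,\\(1+G)\,\mathbf 1\{d\ge9\},&s=1.\end{cases}$$

All initial ages are $9s$. The spread is at most $9s$, and it is one when $s=1$.

**Availability.** A *season* has $6s$ dates, and a *cycle* has $2W/s$ seasons. Divide the tests into consecutive batches of $s$. Seasons $2j-1$ and $2j$ of every cycle both use batch $j$.

The first $3s$ dates of a season form $s$ triples, one for each test $z$ in its batch. On the three dates of this triple, the available main arms are, respectively,

$$\{i:z(i)=1\},\qquad\{i:z(i)=-1\},\qquad\{i:z(i)=0\}.$$

The first two dates are *contested*. If $E$ is the set of main arms available on a contested date, then $K-|E|/2$ fillers are also available. No arm is available at any other time.

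The horizon consists of $r$ cycles, so $T=12Wr$ and there are $\ell=T/(6s)$ seasons. Let $\Phi$ count the available filler–date pairs, and set

$$V=\Phi+k(G+s)\ell/2.$$

**Lemma B.2.** *We always have $\mathrm{UB}_T\ge V$. If some $\sigma$ splits every set, then $\mathrm{OPT}_T\ge V$.*

*Proof.* The *odd plan* pulls a main arm on all its available dates in odd seasons. The *even plan* is analogous. Pulls two seasons apart are separated by more than $9s$ dates, so either plan earns $G+s$ in each of $\ell/2$ seasons.

Give both plans weight one half, and pull all available fillers. Contested dates have load $K$, and all other dates have load at most $k$. This solution of (1) has value $V$.

If $\sigma$ splits every set, give arm $i$ the odd plan when $\sigma(i)=1$ and the even plan otherwise. Every contested set $E$ is a disjoint union of split sets, so exactly half of its arms are pulled. This calendar is feasible and earns $V$. □

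**Lemma B.3.** *Suppose that the conclusion of Lemma B.1 holds and $r\ge18/\delta$. Then, for some $c_2=c_2(\beta,\chi)>0$,*

$$\mathrm{OPT}_T\le(1-c_2\sqrt k/K)\,V.$$

*Proof.* Fix a feasible calendar $C$ and remove all pulls of unavailable arms. A main arm is *active* in a season if it is pulled there. Set $\sigma_j(i)=1$ if the status of arm $i$ in season $j$ agrees with the odd plan, and $\sigma_j(i)=-1$ otherwise. Let $f_i$ count its sign changes, and put $F=\sum_if_i$.

A sign change occurs exactly when two consecutive seasons have the same status. Arm $i$ therefore has $\ell-f_i$ maximal runs of equal status. At most $(\ell-f_i+1)/2$ runs are active, and at most $(\ell+f_i+1)/2$ seasons are active. Pulls in the same or adjacent seasons are less than $9s$ dates apart, so each active run earns at most one bonus.

Apart from bonuses, each pull earns at most one. An active arm has $s$ opportunities per season, and the fillers have $\Phi$ in total. On a contested date with $a$ active arms in $E$, capacity excludes $(a-|E|/2)_+$ of these opportunities. Let $X$ be the total number excluded. Then

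$$J(C)\le V+\frac{k(G+s)}2-\frac{G-s}2F-X.\tag{B.4}$$

Let $j$ be odd. The two corresponding contested dates in seasons $j$ and $j+1$ contribute to $X$ the amount

$$\tfrac12(\sigma_j(E))_++\tfrac12(-\sigma_{j+1}(E))_+\ge\tfrac12|\sigma_j(E)|-|\{i\in E:\sigma_j(i)\ne\sigma_{j+1}(i)\}|.$$

The two contested sets $E^+,E^-$ of a test $z$ are disjoint, and $|\sigma_j(E^+)|+|\sigma_j(E^-)|\ge|\langle z,\sigma_j\rangle|$. Summing over tests gives

$$X\ge\frac12\sum_{j\text{ odd}}\ \sum_{z\text{ in season }j}|\langle z,\sigma_j\rangle|-sF.$$

By (B.3), $G-3s\ge\sqrt k$ and $G+s\le9\sqrt k$. Substitution into (B.4) yields

$$2\{V-J(C)\}\ge\sqrt k\,F+\sum_{j\text{ odd}}\ \sum_{z\text{ in season }j}|\langle z,\sigma_j\rangle|-9k^{3/2}.$$

A cycle with more than $\delta k$ internal sign changes contributes at least $\delta k^{3/2}$ to the first term. Any other cycle contributes at least that much to the second term, by Lemma B.1. Hence $V-J(C)\ge r\delta k^{3/2}/4$.

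Finally, (B.3) gives $V\le T(K+k^{3/2}/s)\le2KT$, while $T\le2400\chi kr$. The lemma follows with $c_2=\delta/(19200\chi)$. □

*Completion of the proof of Theorem 2.* Let $D'=\min\{D,\sqrt K\}$, and let $s$ be the largest power of two not exceeding $\max\{1,D'/9\}$. Then $s\ge D'/18$, and the spread is at most $D$.

Put $k=3\lfloor(Ks)^{2/3}/3\rfloor$. Since $K\ge6$, we have $k\ge3$ and $k\ge(Ks)^{2/3}/2$. Condition (B.3) holds because either $s=1$ or $K\ge81s^2$.

Use the edges of $k/3$ disjoint triangles as the set system. It has $\chi=3$ and is $1/3$-far. Fix tests satisfying Lemma B.1. For every $r\ge18/\delta$, Lemmas B.2 and B.3 give a relative gap of at least

$$c_2\sqrt k/K=\Omega\big((D'/K^2)^{1/3}\big)=\Omega(\gamma(K,D)).\qquad\square$$

## C Proof of Theorem 3

We use the bounded-occurrence form of the set-splitting theorem of Guruswami (2004); see Charikar et al. (2011) and Spielman & Zhang (2022). There are constants $b$ and $\eta>0$ for which the following problem is NP-hard. Given four-element sets with every element in at most $b$ of them, distinguish between two cases:

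- some coloring splits every set into two and two;
- every coloring leaves at least an $\eta$ fraction of the sets unsplit.

Remove unused elements, leaving $k\ge4$ elements and at least $k/4$ sets. A negative instance is then $\eta/4$-far. Greedy coloring partitions the sets into $\chi=4b$ classes of disjoint sets.

Let $s(K)$ be the largest power of two not exceeding $\max\{1,K^\alpha/9\}$. Choose the least $K$ with $Ks(K)\ge k^{3/2}$, and put $s=s(K)$. Minimality and $s(K)\le2s(K-1)$ give $Ks\le4k^{3/2}$.

We have $k\le K$ because $s\le\sqrt K$. If $s>1$, then $81s^3\le Ks\le4k^{3/2}$, so $s^2\le k$. Thus (B.3) holds, the spread is at most $\lfloor K^\alpha\rfloor$, and

$$\varepsilon:=c_2\frac{\sqrt k}K\ge\frac{c_2}5K^{-(2-\alpha)/3}.$$

Build the instance of Appendix B.2 with $r=\lceil18/\delta\rceil$. It has polynomial size. Run the assumed planner, with $c=c_2/20$, and accept if $J(C)>(1-\varepsilon)V$.

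For a negative instance, Lemmas B.1 and B.3 force rejection with probability at least $2/3$. For a positive instance, $\mathrm{OPT}_T\ge V$ and $\mathbb E[\mathrm{OPT}_T-J(C)]\le(\varepsilon/4)\mathrm{OPT}_T$. Markov's inequality then gives acceptance with probability at least $3/4$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## D Proof of Theorem 4

We first construct a short random time shift with uniform residues. We then show that the resulting loads must fluctuate.

**Lemma D.1 (A short uniform shift).** *For every integer $B\ge2$, there is an integer random variable $\tau$ with $\mathbb E|\tau|\le B/2$ that is uniform modulo every positive integer $q\le B$.*

*Proof.* On $\mathbb R/\mathbb Z$, let $\psi(\theta)=\sqrt{2B}\cos(\pi B\theta)$ for $|\theta|\le1/(2B)$, and let $\psi$ vanish elsewhere. Set $\Pr(\tau=t)=|\widehat\psi(t)|^2$. By Parseval's identity, these probabilities sum to one and $\mathbb E\tau^2=\|\psi'\|_2^2/(4\pi^2)=B^2/4$. Moreover,

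$$\mathbb Ee^{2\pi\mathrm i\tau\xi}=\int\psi(\theta+\xi)\psi(\theta)\,d\theta.$$

This vanishes when $\xi$ has distance at least $1/B$ from the integers. In particular, it vanishes at every noninteger $a/q$. □

**Lemma D.2 (Unavoidable fluctuation).** *Let $m\ge4$, and let $X_1,\dots,X_m$ be four-wise independent, each with finitely many nonnegative integer values. If every mean $\alpha_j$ lies in $[1/3,1/2]$, then $S=\sum_j(X_j-\alpha_j)$ satisfies $\mathbb E|S|\ge\sqrt m/7$.*

*Proof.* Call $H=\sum_jh_j(X_j)$ admissible if every $h_j$ is centered, $|h_j|\le1$, and $\sum_j\mathbb Eh_j^2\le1$. Choose an admissible $H$ maximizing $\Gamma=\mathbb E[SH]$. Four-wise independence gives

$$\mathbb EH^2\le1,\qquad\mathbb E[H^2\mid X_j]\le2,\qquad\mathbb EH^4\le4.$$

Let $Q$ be the remainder after clipping $H$ to $[-3/2,3/2]$, so that $|Q|\le H^2/6$. Put $h'_j=\mathbb E[Q\mid X_j]-\mathbb EQ$. Then $|h'_j|\le1/2$, and Bessel's inequality gives $\sum_j\mathbb E(h'_j)^2\le\mathbb EQ^2\le1/9$.

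Thus $2\sum_jh'_j$ is admissible, and $\mathbb E[SQ]=\mathbb E[S\sum_jh'_j]\le\Gamma/2$. It follows that $\Gamma\le\frac32\mathbb E|S|+\Gamma/2$, or $\mathbb E|S|\ge\Gamma/3$.

The choice $h_j=2m^{-1/2}\{\Pr(X_j=0)-\mathbf 1\{X_j=0\}\}$ is admissible. Since $\Pr(X_j=0)\ge1-\alpha_j$, it gives

$$\Gamma\ge\frac2{\sqrt m}\sum_j\alpha_j(1-\alpha_j)\ge\frac49\sqrt m.\qquad\square$$

**The instance.** Let $m=m(P)$ count the odd primes up to $P$, and choose the largest integer $P$ with $mP^4\le K$. Chebyshev's prime estimates give $m=\Theta(K^{1/5}(\log K)^{-4/5})$. Put $B=P^4$ and $w=1/(2B)$.

For each odd prime $p\le P$, create $(p-1)/2$ *prime arms* with curve $\mathbf 1\{d\ge p\}$. Their total preferred frequency is $\mu=\sum_p(p-1)/(2p)\le m/2$. Add $K-\lceil\mu\rceil$ fillers of constant reward $w$. Every arm can attain its best rate in (2), so

$$\mathrm{UB}(R)=\mu+w(K-\lceil\mu\rceil)\le w(mB+K)\le2wK.\tag{D.1}$$

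It suffices to bound cyclic calendars in which every arm of threshold $p$ has gaps of at least $p$. Indeed, we can delete the unrewarded pulls of any finite calendar, append $P$ idle dates, and repeat it.

Fix such a calendar. Let $Y$ be the number of prime arms pulled on a uniform date, and put $\Delta=\mu-\mathbb EY\ge0$.

**Lemma D.3 (Delay or fluctuation).** *If $m\ge4$, then $\mathbb E|Y-\mu|\ge\sqrt m/7-2B\Delta$.*

*Proof.* Draw a uniform date $t_0$ and an independent shift $\tau$ from Lemma D.1. For an arm $i$ of threshold $p$, let $I_i$ indicate a pull on date $t_0+\tau$. Let $\widetilde I_i$ indicate that $t_0+\tau$ is congruent modulo $p$ to the arm's last pull at or before $t_0$. Use residue zero if the arm is never pulled. Then

$$\mathbb E\widetilde I_i=1/p,\qquad\mathbb EI_i=1/p-\Delta_i,\qquad\sum_i\Delta_i=\Delta,$$

where $\Delta_i\ge0$ is the arm's frequency deficit.

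The gaps of this arm exceed $p$ by at most $p\Delta_i$ in total per date. Hence gaps longer than $p$ occur at rate at most $p\Delta_i$.

Fix $\tau$ and put $u=\lceil\tau/p\rceil$. Each pull date $t$ determines a distinct $t_0=t+up-\tau\in[t,t+p)$, for which $\widetilde I_i=1$. We also have $I_i=1$ unless one of the next $|u|$ gaps from $t$, in the direction of $u$, is longer than $p$. Each long gap affects at most $|u|$ pulls. Therefore $\mathbb E[I_i\widetilde I_i]\ge\mathbb EI_i-p\Delta_i\mathbb E|u|$, and

$$\mathbb E|I_i-\widetilde I_i|\le\Delta_i(1+2p\,\mathbb E|u|)\le\Delta_i(1+B+2P)\le2B\Delta_i.$$

Given $t_0$, the sum of $\widetilde I_i$ over arms of threshold $p$ depends only on $\tau\bmod p$ and has mean $(p-1)/(2p)$. Any four of the primes have product at most $B$, so these sums are four-wise independent. Lemma D.2 gives $\mathbb E|\sum_i\widetilde I_i-\mu|\ge\sqrt m/7$. Since $\sum_iI_i$ has the law of $Y$, the triangle inequality finishes the proof. □

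*Completion of the proof of Theorem 4.* On each date, at least $(Y-\lceil\mu\rceil)_+$ fillers go unserved. The calendar's average loss to $\mathrm{UB}(R)$ is therefore at least

$$\begin{aligned}\Delta+w\{\mathbb E(Y-\mu)_+-1\}&=\Delta+w\Big\{\frac{\mathbb E|Y-\mu|-\Delta}2-1\Big\}\\&\ge\Delta\Big(1-wB-\frac w2\Big)+w\Big(\frac{\sqrt m}{14}-1\Big).\end{aligned}$$

The coefficient of $\Delta$ is nonnegative. Dividing by (D.1) gives

$$1-\frac{\mathrm{OPT}(R)}{\mathrm{UB}(R)}\ge\frac{\sqrt m/14-1}{2K}=\Omega\big(K^{-9/10}(\log K)^{-2/5}\big).\qquad\square$$
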